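\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\whp}{\textit{whp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Random-Order Streaming Bisection at Large Degree:\\ the Optimal Cut and Walks of Length Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed graph processing systems often partition a graph while loading it. Each vertex arrives with its adjacency list and is placed on a machine for good. Many placement rules have been proposed, based on degrees, on longer walks and on buffers. It is natural to ask how small a cut the best possible rule achieves.

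We answer this question for two machines of equal size, random arrival order and large degree. On an Erd\H{o}s--R\'enyi graph with average degree $d\to\infty$, $d=o(n)$, the optimal fraction of edges cut is $\frac12-(S^*+o(1))/\sqrt d$, where $S^*$ is the value of an explicit one-dimensional stochastic control problem. The same constant governs dense random graphs, and the planted bisection model below its detectability threshold. A linear-time rule that uses walks of length two comes arbitrarily close to $S^*$. No partitioner exceeds it, even with unlimited time and memory and a buffer of $o(n)$ vertices. We show that $0.60<S^*<0.74$. Degree-based rules are limited to $0.532$, and the offline constant is about $0.763$.

We also prove that random graphs are asymptotically the worst case. If $\Delta\to\infty$ and $\Delta=n^{o(1)}$, then the best expected cut fraction that a streaming partitioner with no time limit can guarantee on all graphs with maximum degree at most $\Delta$ and at least $n$ edges is $\frac12-(S^*+o(1))/\sqrt\Delta$.
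\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph that is too large for one machine has to be split among several, and every edge between two machines costs communication. Stanton and Kliot \cite{SK} proposed to compute the split in a single pass. Vertices arrive one at a time with their adjacency lists, and each is placed irrevocably. Their best rules, and the later \textsc{Fennel} \cite{Fennel}, count the neighbors that the new vertex already has on each machine.

Tsourakakis \cite{T} suggested looking further than one step. He analyzed a rule based on walks of length two in the planted partition model. He also argued that, among rules which count walks of one fixed length $t\ge2$, the choice $t=2$ is best for recovering the planted clusters. His work leads to three questions about the quantity that a system pays for, the size of the cut. What is the smallest cut that \emph{any} streaming partitioner achieves on a random graph? How long are the walks needed to achieve it? Does the average case say anything about other graphs?

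We answer these questions for bisections, under random arrival order, as the degree grows. We work in the regime where the graph has no detectable clusters. There a random bisection cuts half of the edges, and a good one saves a fraction of order $1/\sqrt d$. The quality of a partitioner is the constant in front of $1/\sqrt d$, which we call its \emph{gain}.

The walks that matter pass through vertices that \emph{have not arrived yet}. When we place $v$, we can please the neighbors of $v$ that are already placed. We can also push the future neighbors of $v$ further toward the side that they already prefer. One binary decision has to serve both purposes, and the best compromise solves a control problem.

{\bf Summary of our contributions.} All statements concern two machines of equal size and a uniformly random order.

\begin{itemize}
\item We determine the optimal gain $S^*$ on random graphs, sparse or dense, whose degree variance tends to infinity. The result includes the planted bisection model below the detectability threshold. A linear-time rule based on walks of length two has gain arbitrarily close to $S^*$. Longer walks, unlimited computation and a buffer of $o(n)$ vertices cannot exceed $S^*$ (Theorem~\ref{thm:random}).

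\item We show that $S^*$ is also the optimal worst-case gain, in expectation, over graphs with at least $n$ edges and maximum degree at most $\Delta$, where $\Delta\to\infty$ and $\Delta=n^{o(1)}$ (Theorem~\ref{thm:worst}). No assumption on short cycles is needed. The partitioner here is a local modification of the two-step rule, and we do not claim that it is efficient.

\item We show that $0.60<S^*<0.74$ (Section~\ref{sec:numerical}). Rules that use only the edges between arrived vertices have gain at most $\frac23\sqrt{2/\pi}\approx0.532$. The offline optimum on sparse random graphs is the Parisi constant, whose numerical value is $P_*\approx0.763$ \cite{DMS}.
\end{itemize}

{\bf Structure of the paper.} Section~\ref{sec:related} reviews earlier work and the tools we use. Section~\ref{sec:algorithm} contains the algorithm, the two theorems and their proofs. Section~\ref{sec:numerical} bounds $S^*$, and Section~\ref{sec:concl} lists open problems.

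\section{Related Work}
\label{sec:related}

\subsection{Existing Work}

\spara{Balanced graph partitioning.} Alon \cite{Alon} showed that every sufficiently large $d$-regular graph has a bisection cutting a fraction $\frac12-\Omega(1/\sqrt d)$ of the edges. On sparse random graphs the optimal constant is $P_*$, by Dembo, Montanari and Sen \cite{DMS}. On locally treelike regular graphs, local algorithms reach $2/\pi$ \cite{Lyons} and in fact approach $P_*$ \cite{EMS}. The latter result rests on an assumption verified in \cite{Chen}. Gaspers \cite{Gaspers} recently used Gaussian cuts to improve the bisection bound for all cubic graphs. These algorithms are offline.

\spara{Streaming balanced graph partitioning.} The model is due to \cite{SK}. Stanton \cite{Stanton} proved that no streaming partitioner has approximation ratio $o(n)$, even in random order. Buffered partitioners are studied experimentally in \cite{SK,FS}. The constant $\frac23\sqrt{2/\pi}$ of the greedy rule is classical for spin glasses and for maximum cut \cite{ALR,CGHS}. We know of no earlier streaming partitioner with a larger proven gain.

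\spara{Planted partition model.} The analyses in \cite{Stanton,T,YLP} give conditions under which streaming algorithms recover the planted clusters. Below the detectability threshold the clusters cannot be recovered even offline \cite{MNS}, but the graph still has to be partitioned. Our results concern this range.

\spara{Online signs and stochastic control.} The work closest to ours in method is that of Fiedler, Jackson, Lacker and Niles-Weed \cite{FJLN} on online vector balancing. It identifies the limit of that problem with a control problem, in which online signs act as a drift on a Brownian motion. That idea is therefore not ours. In our problem each coordinate later becomes a decision itself, and each sign must trade drift against an immediate reward.

\spara{Graph covers.} To handle short cycles we apply classical Steiner symmetrization to a process on the universal cover. A comparison of a similar spirit between a graph and its covers, for partition functions, is due to Ruozzi \cite{Ruozzi}.

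\subsection{Theoretical Preliminaries}

Throughout, $Z$ denotes a standard normal variable independent of everything else. We use Chebyshev's inequality, Pinsker's inequality, Chernoff--Hoeffding bounds for sampling with or without replacement, and the following two facts.

\begin{fact}
\label{fact:sum}
Let $Y$ be a sum of independent centered variables, each bounded by $M$ in absolute value, and let $s^2=\E Y^2$.
\begin{enumerate}
\item[(a)] (Bernstein; see \cite{BLM}.) For $y>0$, $\Prob{|Y|>s\sqrt{2y}+My}\le2e^{-y}$.
\item[(b)] (Normal approximation; see \cite{CGS}.) For $1$-Lipschitz $f$, $|\E f(Y)-\E f(sZ)|\le3M$.
\end{enumerate}
\end{fact}

\begin{fact}
\label{fact:kl}
Let $\KL$ denote relative entropy.
\begin{enumerate}
\item[(a)] (Donsker--Varadhan.) For laws on $\R^j$, $\KL(\nu\|\mu)=\sup_\phi\{\int\phi\,d\nu-\ln\int e^\phi d\mu\}$, where $\phi$ ranges over continuous functions with compact support.
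\item[(b)] (Talagrand \cite{Tal}.) Let $Y$ be the nondecreasing function of $Z$ that has law $\nu$. Then $\E(Y-\sqrt\delta Z)^2\le2\delta\,\KL(\nu\|N(0,\delta))$.
\end{enumerate}
\end{fact}

\section{Proposed Algorithm}
\label{sec:algorithm}

Sections~\ref{subsec:notation} and~\ref{subsec:model} fix the model. Section~\ref{subsec:results} states the theorems and proves two lemmas. Section~\ref{subsec:path2} analyzes the two-step rule on random graphs, and Section~\ref{subsec:patht} shows that no rule does better. Section~\ref{subsec:worst} treats arbitrary graphs.

\subsection{Notation}
\label{subsec:notation}

Let $G$ be a simple graph on $[n]$, with $n$ even, $m$ edges and adjacency matrix $A$. A \emph{bisection} is a vector $\sigma\in\{\pm1\}^n$ with $\sum_v\sigma_v=0$. We write $\lambda$ for the fraction of edges that it cuts. An event holds \whp\ if its probability tends to $1$.

The vertices arrive in uniformly random order. Each comes with the names of all its neighbors, whether they have arrived or not. A \emph{streaming partitioner} chooses $\sigma_v$ irrevocably when $v$ arrives, and must end with a bisection. It may be randomized and knows the parameters of the model. Its time and memory are unrestricted. A partitioner with a \emph{buffer of size $B$} may keep up to $B$ arrived vertices unplaced at any time, and chooses which ones. A partitioner is \emph{backward-looking} if it ignores the edges that lead to vertices which have not arrived. Examples are degree-based rules with fixed parameters, and the rule of \cite{T}.

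We divide the stream into $L$ \emph{phases} $I_0,\dots,I_{L-1}$ of $\delta n$ consecutive vertices, where $L$ is a constant and $\delta=1/L$. We omit rounding. Put $t_\ell=\ell\delta$, and let $V_\ell=I_\ell\cup\dots\cup I_{L-1}$ be the set of vertices that have not arrived when phase $\ell$ starts. The average of $f$ over a set $T$ is $\avg{f}{T}$. Finally, $c=\E|Z|=\sqrt{2/\pi}$ and $\psi_s(x)=\E|x+sZ|$.

\subsection{Planted Partition Model}
\label{subsec:model}

In $G(n,2,p,q)$ each vertex joins one of two clusters uniformly and independently. Pairs are then joined independently, with probability $p$ inside a cluster and $q$ across. Put $\bar p=(p+q)/2$ and $d=n\bar p(1-\bar p)$. For sparse graphs $d$ is asymptotic to the average degree. We assume
\begin{equation}
\label{eq:regime}
d\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{n(p-q)^2}{4\bar p(1-\bar p)}<1 .
\end{equation}
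The second condition says that the gap is below the detectability threshold. It includes the Erd\H{o}s--R\'enyi graph $G(n,p)$. The \emph{gain} of a bisection is the number $\Gamma$ defined by
\[
\lambda=\frac12-\Gamma\sqrt{\frac{1-\bar p}{n\bar p}} .
\]

A standard second moment argument (cf.\ \cite{MNS}) reduces this model to the case $p=q$. Let $\varrho=(p-q)^2/(4\bar p(1-\bar p))$, and let $\tau_1,\dots,\tau_n$ be independent uniform signs. Under $G(n,\bar p)$, the likelihood ratio of the planted model has second moment
\[
\E\prod_{u<w}(1+\varrho\tau_u\tau_w)\le\E e^{\varrho(\sum_u\tau_u)^2/2}=\E e^{\sqrt\varrho Z\sum_u\tau_u}\le(1-n\varrho)^{-1/2}=O(1).
\]
By Cauchy--Schwarz, whatever holds \whp\ for $G(n,\bar p)$ holds \whp\ for $G(n,2,p,q)$. In the proofs we therefore take $G\sim G(n,p)$ with $p=\bar p$. Define
\[
J_{uw}=\frac{A_{uw}-p}{\sqrt d},\qquad \cH(\sigma)=\frac1n\sum_{u<w}J_{uw}\sigma_u\sigma_w .
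\]
Then $\E J_{uw}=0$, $\E J_{uw}^2=1/n$ and $|J_{uw}|\le d^{-1/2}$. For a bisection,
\begin{equation}
\label{eq:cut}
m(1-2\lambda)=\sum_{u<w}A_{uw}\sigma_u\sigma_w=n\sqrt d\,\cH(\sigma)-pn/2 .
\end{equation}
Since $2m=(1+o(1))n^2p$ \whp, we get $\Gamma=(1+o(1))\cH(\sigma)+o(1)$. So it suffices to study $\cH$.

\subsection{Results and useful lemmas}
\label{subsec:results}

For an integrable random variable $X$ and $a\in[0,c]$, let
\[
R(X,a)=\inf_{s\ge0}\big\{\E|X+sZ|-sa\big\}.
\]
This function is concave and nonincreasing in $a$. It satisfies $|R(X,a)-R(X',a)|\le\E|X-X'|$. Also $0\le R(X,a)\le\E|X|$, because $\psi_s(x)\ge sc$.

\begin{definition}
Let $W$ be a standard Brownian motion. A \emph{control} is a process $b$ on $[0,1)$, progressively measurable with respect to $W$, such that $a(t):=\sqrt{(1-t)\,\E b(t)^2}\le c$ for all $t$. Put $X(t)=W(t)+\int_0^tb(r)\,dr$, and define
\begin{equation}
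\label{eq:S}
S^*=\sup_b\int_0^1R\big(X(t),a(t)\big)\,dt .
\end{equation}
\end{definition}

Informally, $X(t)$ is the preference of a typical vertex that has not arrived at time $t$. To give these preferences a drift $b(t)$, the current sign must have correlation $a(t)$ with a Gaussian statistic of its new edges. The largest immediate reward compatible with this is $R(X(t),a(t))$. Note that $\|X(t)\|_2\le1+2c\le3$.

\begin{theorem}
\label{thm:random}
Let $G\sim G(n,2,p,q)$ satisfy \eqref{eq:regime}, and fix $\eps>0$.
\begin{enumerate}
\item[(a)] With parameters depending only on $\eps$, the path-$2$ partitioner of Section~\ref{subsec:path2} has gain at least $S^*-\eps$ \whp. It uses no buffer, stores $O(n)$ numbers and takes $O_\eps(n+m)$ steps.
\item[(b)] Every streaming partitioner with a buffer of size $o(n)$ has gain at most $S^*+\eps$ \whp.
\item[(c)] If that partitioner is backward-looking, its gain is at most $\frac23\sqrt{2/\pi}+\eps$ \whp.
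\end{enumerate}
\end{theorem}

In (a), a step is an arithmetic operation, a random draw, or an evaluation of one of finitely many functions that depend only on $\eps$. Part (c) is essentially the classical greedy computation, included for comparison.

\begin{theorem}
\label{thm:worst}
Let $\lambda^*(n,\Delta)$ be the infimum, over streaming partitioners, of the maximum of $\E\lambda$ over all graphs on $[n]$ with maximum degree at most $\Delta$ and at least $n$ edges. The expectation is over the order and the coins. If $\Delta\to\infty$ and $\Delta=n^{o(1)}$, then
\[
\lambda^*(n,\Delta)=\frac12-\frac{S^*+o(1)}{\sqrt\Delta}.
\]
\end{theorem}

The first lemma splits $\cH$ into contributions of the phases. For a sign vector $\sigma$ define
\[
\eta_\ell(w)=\sum_{v\in I_\ell}J_{vw}\sigma_v\ \ (w\in V_{\ell+1}),\qquad
x_\ell(w)=\sum_{j<\ell}\eta_j(w)\ \ (w\in V_\ell),\qquad
e_\ell=\avg{\sigma x_\ell}{I_\ell}.
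\]
We call $x_\ell(w)$ the \emph{field} of $w$.

\begin{lemma}
\label{lem:uniform}
The following hold \whp, simultaneously for all $\sigma\in\{\pm1\}^n$.
\begin{enumerate}
\item[(i)] Changing $k$ signs changes $\cH$ by at most $4\sqrt{k/n}+o(1)$.
\item[(ii)] $\big|\cH(\sigma)-\delta\sum_{\ell\le L-2}e_\ell\big|\le3\sqrt\delta+o(1)$.
\item[(iii)] $\frac1n\sum_{w\in T}|\eta_\ell(w)|\le2\sqrt{|T|/n}+o(1)$ for all $\ell\le L-2$ and $T\subseteq V_{\ell+1}$.
\end{enumerate}
Moreover, $\max_\sigma|\cH(\sigma)|$ has bounded second moment.
\end{lemma}

\begin{proof}
Condition on the order. By Fact~\ref{fact:sum}(a) with $y=2n$, a fixed signed sum of $K$ distinct variables $J_{uw}$ exceeds $2\sqrt K+2nd^{-1/2}$ in absolute value with probability at most $2e^{-2n}$. This survives a union bound over $O(4^n)$ sums.

For (i), use the pairs between the changed set and its complement. For (ii), use the at most $\frac32\delta n^2$ pairs that lie inside a phase or meet the last phase. For (iii), use the pairs between $I_\ell$ and $T$, with arbitrary signs on $T$. The last claim follows in the same way with $y=jn$ for $j=1,2,\dots$
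\end{proof}

By (iii), the values $|\eta_\ell(w)|>K$ contribute $O(K^{-1/2})+o(1)$ to any average over a linear number of vertices. So the empirical laws of the $\eta_\ell$ and $x_\ell$ are tight. When they converge, averages of continuous functions of linear growth converge too.

The second lemma turns a control into smooth decision rules. A function $f$ on $\R^2$ is \emph{odd} if $f(-x,-y)=-f(x,y)$. Let $U_\ell$ be uniform on $[-1,1]$ and $Z_\ell$ standard normal, all independent.

\begin{lemma}
\label{lem:plan}
For every $\eps>0$ and all large $L$ there are odd, bounded, Lipschitz functions $g_\ell:\R^2\to\R$ and odd, smooth, compactly supported functions $F_\ell:\R^2\to[-1,1]$, $0\le\ell<L$, with the following property. Put $b_\ell=g_\ell(X_\ell,U_\ell)$, where
\begin{equation}
\label{eq:plan}
X_0=0,\qquad X_{\ell+1}=X_\ell+\delta b_\ell+\sqrt\delta Z_\ell,\qquad a_\ell=\sqrt{(1-t_\ell)\E b_\ell^2},
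\end{equation}
and put $r_\ell=\E[X_\ell F_\ell(X_\ell,Z)]$. Then
\begin{equation}
\label{eq:rule}
0<a_\ell<c,\qquad\E\,\partial_zF_\ell(X_\ell,Z)=a_\ell,\qquad\delta\sum_{\ell<L}r_\ell\ge S^*-\eps .
\end{equation}
\end{lemma}

\begin{proof}
Call a sequence $(X_\ell,b_\ell)$ a \emph{plan} if it satisfies \eqref{eq:plan}, $a_\ell\le c$, and $Z_\ell$ is independent of $(X_j,b_j)_{j\le\ell}$. Its \emph{value} is $\delta\sum_\ell R(X_\ell,a_\ell)$.

{\bf Discretizing.} Take a control within $\eps/2$ of the supremum in \eqref{eq:S}. Let $\sqrt\delta Z_\ell$ be the increments of $W$, let $b_0=0$, and let $b_{\ell+1}$ be the average of $b(t)$ over $[t_\ell,t_{\ell+1}]$. By Minkowski's inequality, $a_{\ell+1}$ is at most the average of $a(t)$ over this interval. For $t$ in the interval and $\ell\le L-2$ we have $\E|X(t)-X_{\ell+1}|\le2\sqrt\delta$. The last interval contributes at most $3\delta$ to \eqref{eq:S}. By the properties of $R$, this plan has value at least $S^*-\eps/2-2\sqrt\delta-3\delta$. Each remaining step loses as little as we wish.

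{\bf Smoothing the drift.} Replace $b_\ell$ by $(1-\gamma)b_\ell\pm\gamma/2$, with independent uniform signs and small $\gamma>0$. The new $a_\ell$ is positive and at most $(1-\gamma)a_\ell+\gamma/2<c$. As $R$ is concave and nonnegative, the value drops by $O(\gamma)$. Next multiply the whole plan by one independent uniform sign, which makes each pair $(X_\ell,b_\ell)$ symmetric.

The value depends only on the laws of these pairs. So we may assume $b_\ell=g_\ell(X_\ell,U_\ell)$ with $g_\ell$ measurable and odd: sample the conditional law of $b_\ell$ when $U_\ell>0$, and extend by oddness. Now replace $g_{L-1},\dots,g_0$, in this order, by odd bounded Lipschitz approximations in $L^2$. When $g_\ell$ is replaced, all later functions are already Lipschitz, so all later pairs move arbitrarily little in $L^2$. This preserves $0<a_\ell<c$, and $R$ is continuous in that range.

{\bf Choosing $F_\ell$.} Let $\mathcal K$ be the set of points $(\E[X_\ell F(X_\ell,Z)],\E[ZF(X_\ell,Z)])$, where $F$ is odd, smooth, compactly supported and $|F|\le1$. This set is convex. Approximating $\mathrm{sign}(kx+sz)$ shows that its support function is $(k,s)\mapsto\E|kX_\ell+sZ|$. Hence the concave function $f(a)=\sup\{y:(y,a)\in\mathcal K\}$ is finite on $(-c,c)$, and it has a supergradient $-s$ at $a_\ell$. Therefore
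\[
f(a_\ell)=\E|X_\ell+sZ|-sa_\ell\ge\E\big|X_\ell+|s|Z\big|-|s|a_\ell\ge R(X_\ell,a_\ell).
\]
Choose $F_\ell$ nearly attaining $f(a_\ell)$. Gaussian integration by parts gives $\E\,\partial_zF_\ell=\E[ZF_\ell]=a_\ell$.
\end{proof}

\subsection{Path-$2$ assignment}
\label{subsec:path2}

Fix $L$, $g_\ell$ and $F_\ell$ as in Lemma~\ref{lem:plan}. In phase $\ell$ the partitioner does the following.

\medskip
\noindent\framebox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item At the start of the phase, record the field $x_\ell(w)$ of every $w\in V_\ell$. Give $w$ the \emph{weight} $b(w)=g_\ell(x_\ell(w),U)$, with a fresh $U$ uniform on $[-1,1]$.
\item When $v\in I_\ell$ arrives, in position $tn$ of the stream, draw a fresh normal $Z_v$ and compute
\[
z(v)=\frac1{a_\ell}\sum_{w\text{ not yet arrived}}J_{vw}\,b(w)+\sqrt{\frac{t-t_\ell}{1-t_\ell}}\;Z_v .
\]
\item Let $\sigma_v$ be a random sign with mean $F_\ell(x_\ell(v),z(v))$. If the chosen machine already holds $n/2$ vertices, use the other one.
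\end{enumerate}
\end{minipage}}
\medskip

The field $x_\ell(v)$ is a centered, signed count of the walks of length one from $v$ to placed vertices. The sum in $z(v)$ aggregates the walks of length two whose middle vertex has not arrived. If $g_\ell(x,u)$ were a multiple of $x$, it would be proportional to their centered, signed count. The term $Z_v$ only keeps the variance constant within a phase.

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
{\bf Correctness.} We first ignore the capacity rule in step 3. We prove by induction that the empirical law of $x_\ell$ on $V_\ell$ converges in probability to the law of $X_\ell$. This is trivial for $\ell=0$. Assume it for some $\ell\le L-2$.

Since $g_\ell$ is continuous, the empirical law of $(x_\ell,b)$ on $V_\ell$ converges to the law of $(X_\ell,b_\ell)$. The remaining order is uniform, so the same holds on $I_\ell$ and on $V_{\ell+1}$. Likewise, uniformly in $t\ge t_\ell$, the sum of $b(w)^2/n$ over the last $(1-t)n$ vertices is $(1-t)\E b_\ell^2+o(1)$. Condition on the earlier phases, the weights and the order, and suppose that these limits hold.

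Each $v\in I_\ell$ is now decided by its own coins and its own edges to later vertices. These are independent for different $v$. The variance of $z(v)$ is $1+o(1)$, so by Fact~\ref{fact:sum}(b) its law tends to that of $Z$, uniformly in $v$. Chebyshev's inequality, with Lemma~\ref{lem:uniform}(iii) to truncate the fields, gives
\begin{equation}
\label{eq:phase}
e_\ell\to r_\ell\qquad\text{and}\qquad\avg{\sigma}{I_\ell}\to\E F_\ell(X_\ell,Z)=0
\end{equation}
in probability. The last equality holds because $F_\ell$ is odd and $X_\ell$ is symmetric.

Let $w\in V_{\ell+1}$. Expand $F_\ell$ to first order in the single variable $J_{vw}$. Since $\E|J_{vw}|^3\le d^{-1/2}/n$,
\[
\E[\sigma_vJ_{vw}]=\frac{b(w)}{na_\ell}\,\E\,\partial_zF_\ell(x_\ell(v),Z)+o(1/n),
\]
uniformly in $v$ and $w$. Summing over $v\in I_\ell$ and using \eqref{eq:rule}, we get $\E\eta_\ell(w)=\delta b(w)+o(1)$.

For distinct $w,w'\in V_{\ell+1}$, the pair $(\eta_\ell(w),\eta_\ell(w'))$ is the sum of the $\delta n$ independent vectors $\sigma_v(J_{vw},J_{vw'})$. Each has norm $O(d^{-1/2})$ and mean $O(1/n)$. Because $\sigma_v^2=1$, its second moment matrix is $1/n$ times the identity. By the central limit theorem, $\eta_\ell(w)-\delta b(w)$ and $\eta_\ell(w')-\delta b(w')$ converge jointly to independent $N(0,\delta)$ variables, uniformly in $w,w'$. So for bounded Lipschitz $f$, the average $\avg{f(x_\ell+\eta_\ell)}{V_{\ell+1}}$ has mean $\E f(X_{\ell+1})+o(1)$ and variance $o(1)$. This completes the induction.

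By \eqref{eq:phase}, \whp\ each machine holds $(1-\delta)n/2+o(n)$ vertices when the last phase starts. So the capacity rule affects only that phase. We have $|r_{L-1}|\le\E|X_{L-1}|\le3$. Lemma~\ref{lem:uniform}(ii) therefore gives $\cH\ge S^*-\eps-3\delta-3\sqrt\delta-o(1)$ \whp. Take $L$ large and rescale $\eps$.

{\bf Running time.} For each vertex we keep its weight and the sum of the signs of its placed neighbors. We also keep the sum of all signs so far, and the total weight of the vertices that have not arrived. These two totals account for the centering in $J$. Step 1 takes $O(n)$ steps per phase, and an arrival takes $O(1+\deg v)$ steps.
\end{proof}

\subsection{Path-$t$ and arbitrary assignment rules}
\label{subsec:patht}

We now prove Theorem~\ref{thm:random}(b) and (c). Fix a partitioner with a buffer of size $B=o(n)$, and fix $L$. Modify its output by giving the sign $+1$ to every vertex that is still unplaced at the end of its own phase. This changes at most $LB$ signs, so by Lemma~\ref{lem:uniform}(i) it changes $\cH$ by $o(1)$. From now on $\sigma$ is the modified vector. The only property we use is that its signs on $I_0,\dots,I_{\ell-1}$ are fixed before phase $\ell$ starts.

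For $w\in V_\ell$ let $\pi_\ell(w)=(\eta_0(w),\dots,\eta_{\ell-1}(w))$, and put $\kappa_\ell=1-t_{\ell+1}$. The next lemma limits what one phase can do. Inequality \eqref{eq:B} says that drift is paid for with reward. Inequality \eqref{eq:C} says that the increments stay close to Gaussian.

\begin{lemma}
\label{lem:phase}
Fix $\ell\le L-2$ and bounded Lipschitz functions $u:\R^\ell\to\R$ and $\phi:\R^{\ell+1}\to\R$. Put $s^2=\kappa_\ell\avg{u(\pi_\ell)^2}{V_{\ell+1}}$ and $\Lambda(y)=\ln\E e^{\phi(y,\sqrt\delta Z)}$. Then, with errors that tend to zero in probability,
\begin{align}
\avg{u(\pi_\ell)}{I_\ell}&=\avg{u(\pi_\ell)}{V_{\ell+1}}+o(1),\label{eq:A}\\
\delta e_\ell+\kappa_\ell\avg{u(\pi_\ell)\eta_\ell}{V_{\ell+1}}&\le\delta\avg{\psi_s(x_\ell)}{I_\ell}+o(1),\label{eq:B}\\
\avg{\phi(\pi_\ell,\eta_\ell)-\Lambda(\pi_\ell)}{V_{\ell+1}}&\le\delta/\kappa_\ell+o(1).\label{eq:C}
\end{align}
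\end{lemma}

\begin{proof}
Condition on everything that happened before phase $\ell$. This fixes $\pi_\ell$. The set $I_\ell$ is a uniform subset of $V_\ell$, which gives \eqref{eq:A}. Now condition also on $I_\ell$. The variables $J_{vw}$ with $v\in I_\ell$ and $w\in V_{\ell+1}$ are still independent with their original law.

Put $\zeta_v=\sum_{w\in V_{\ell+1}}J_{vw}u(\pi_\ell(w))$. Whatever the signs on $I_\ell$ are, the left side of \eqref{eq:B} equals
\[
\frac1n\sum_{v\in I_\ell}\sigma_v\big(x_\ell(v)+\zeta_v\big)\le\frac1n\sum_{v\in I_\ell}|x_\ell(v)+\zeta_v| .
\]
The $\zeta_v$ are independent with variance $s^2=O(1)$. By Fact~\ref{fact:sum}(b), $\E|x_\ell(v)+\zeta_v|=\psi_s(x_\ell(v))+O(d^{-1/2})$. Chebyshev's inequality gives \eqref{eq:B}.

For \eqref{eq:C}, first fix a deterministic choice of the signs on $I_\ell$. Then the $\eta_\ell(w)$, $w\in V_{\ell+1}$, are independent with variance $\delta$. By Fact~\ref{fact:sum}(b),
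\[
\E\exp\sum_{w\in V_{\ell+1}}\big(\phi(\pi_\ell(w),\eta_\ell(w))-\Lambda(\pi_\ell(w))\big)\le\big(1+O(d^{-1/2})\big)^n .
\]
So the sum exceeds $\delta n$ with probability at most $e^{-\delta n+o(n)}$. A union bound over the $2^{\delta n}$ choices of signs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Put $\omega_L=\sqrt{\delta\ln(eL)}$. We show that $\delta\sum_{\ell\le L-2}e_\ell\le S^*+5\omega_L$ \whp. By Lemma~\ref{lem:uniform}(ii) this suffices, since $L$ is arbitrary.

{\bf Passing to a limit.} Suppose the bound fails with probability bounded away from zero along a subsequence. In each dimension fix a countable set of bounded Lipschitz test functions whose uniform closure contains all continuous functions with compact support. For these, Lemma~\ref{lem:phase} has countably many error terms. By a diagonal argument we can choose one outcome for each large $n$ in the subsequence so that the bound fails, Lemma~\ref{lem:uniform}(iii) holds, and every error term tends to zero.

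Along a further subsequence, each $e_\ell$ converges to a number $\bar e_\ell$, and the empirical law of each $\pi_\ell$ on $V_\ell$ converges. By \eqref{eq:A}, the limits on $V_\ell$, $I_\ell$ and $V_{\ell+1}$ agree. So they are the laws of the initial segments $\bar\pi_\ell$ of a single random vector $(\bar\eta_0,\dots,\bar\eta_{L-2})$. Put $Y_\ell=\sum_{j<\ell}\bar\eta_j$. By the remark after Lemma~\ref{lem:uniform}, the averages in \eqref{eq:B} and \eqref{eq:C} converge to the corresponding expectations.

{\bf The limit is close to a Brownian motion with drift.} By \eqref{eq:C}, Jensen's inequality and Fact~\ref{fact:kl}(a), the law of $(\bar\pi_\ell,\bar\eta_\ell)$ has relative entropy at most $\delta/\kappa_\ell$ with respect to the law of $(\bar\pi_\ell,\sqrt\delta Z)$. Let $W$ be a Brownian motion, and let $\sqrt\delta Z_\ell=W(t_{\ell+1})-W(t_\ell)$. Realize the $\bar\eta_\ell$ one after another: given $\bar\pi_\ell$, let $\bar\eta_\ell$ be the nondecreasing function of $Z_\ell$ with the correct conditional law. The chain rule and Fact~\ref{fact:kl}(b) give
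\[
\E(\bar\eta_\ell-\sqrt\delta Z_\ell)^2\le2\delta^2/\kappa_\ell .
\]
Put $\beta_\ell=\E[\bar\eta_\ell\mid\bar\pi_\ell]/\delta$ and $\rho_\ell=\bar\eta_\ell-\sqrt\delta Z_\ell-\delta\beta_\ell$. Then $\beta_\ell\in L^2$, and the $\rho_\ell$ are martingale differences with
\begin{equation}
\label{eq:rho}
\sum_{\ell\le L-2}\E\rho_\ell^2\le\sum_{\ell\le L-2}\frac{2\delta^2}{\kappa_\ell}\le2\omega_L^2 .
\end{equation}

{\bf The cost of the drift.} In the limit, \eqref{eq:B} reads
\[
\bar e_\ell+\kappa_\ell\,\E[u(\bar\pi_\ell)\beta_\ell]\le\E\psi_s(Y_\ell),\qquad s^2=\kappa_\ell\,\E u(\bar\pi_\ell)^2 .
\]
By density this holds for every square integrable $u$. Put $\alpha_\ell=\sqrt{\kappa_\ell\E\beta_\ell^2}$. Maximizing over $u$ with $s$ fixed gives $\bar e_\ell+s\alpha_\ell\le\E|Y_\ell+sZ|$ for every $s\ge0$. Letting $s\to\infty$ shows that $\alpha_\ell\le c$. Taking the infimum over $s$ shows that $\bar e_\ell\le R(Y_\ell,\alpha_\ell)$.

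{\bf Comparison with a control.} Let $b(t)=0$ on $[0,t_1)$, and let $b(t)=\beta_\ell$ on $[t_{\ell+1},t_{\ell+2})$. On the latter interval $a(t)\le\alpha_\ell\le c$, so $b$ is a control. On the same interval
\[
X(t)-Y_\ell=W(t)-W(t_\ell)+(t-t_{\ell+1})\beta_\ell-\sum_{j<\ell}\rho_j .
\]
By \eqref{eq:rho} and $\kappa_\ell\ge\delta$, its $L^2$ norm is at most $\sqrt{2\delta}+\sqrt\delta+\sqrt2\,\omega_L\le4\omega_L$. Hence $\bar e_\ell\le R(X(t),a(t))+4\omega_L$ there. Integrating over $t$ gives $\delta\sum_\ell\bar e_\ell\le S^*+4\omega_L$. This contradicts the choice of the outcomes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(c)]
For a backward-looking partitioner, the signs on $I_0,\dots,I_{\ell-1}$ are independent of the edges from these vertices to $I_\ell$. Given these signs and the order, the fields $x_\ell(v)$, $v\in I_\ell$, are independent with variance $t_\ell$. By Fact~\ref{fact:sum}(b) and Chebyshev's inequality, $e_\ell\le\avg{|x_\ell|}{I_\ell}=c\sqrt{t_\ell}+o(1)$ \whp. Now use $\delta\sum_\ell\sqrt{t_\ell}\le\frac23$ and Lemma~\ref{lem:uniform}(ii).
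\end{proof}

\subsection{Worst-case graphs}
\label{subsec:worst}

For the upper bound in Theorem~\ref{thm:worst}, we first adapt the path-$2$ rule to forests. We then run it on the universal cover of the input, and project the result down without increasing the probability that any edge is cut.

Fix $\eps$, $L$, $g_\ell$ and $F_\ell$ as in Lemma~\ref{lem:plan}. Put $D=\lceil(1+\eps)\Delta/L\rceil$, $N=DL$ and $K_\ell=(L-\ell)D$. Consider a directed graph whose vertices are labeled with phases, and in which no edge points to an earlier phase. Call it \emph{capped} if every vertex of phase $\ell$ has at most $K_\ell$ out-neighbors, and every vertex has at most $D$ in-neighbors in each phase.

We pad all neighborhoods to these sizes, using the following \emph{ideal process}. Let $\hat x_0=0$ and $\hat b_\ell=g_\ell(\hat x_\ell,U_\ell)$. With copies $\hat b_\ell^{(j)}$ of $\hat b_\ell$, independent of each other and of $\hat x_\ell$, put
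\[
\theta_\ell(y)=\E F_\ell\Big(\hat x_\ell,\ \frac{y+\hat b_\ell^{(2)}+\dots+\hat b_\ell^{(K_\ell)}}{a_\ell\sqrt N}\Big).
\]
Let $\hat x_{\ell+1}=\hat x_\ell+N^{-1/2}\sum_{j\le D}\tau_{\ell,j}$, where, given the past, the $\tau_{\ell,j}$ are independent signs with mean $\theta_\ell(\hat b_\ell)$.

The \emph{padded rule} starts with all fields equal to zero. In phase $\ell$ it does the following.
\begin{enumerate}
\item Every vertex $w$ of phase at least $\ell$ draws the weight $b(w)=g_\ell(x_\ell(w),U)$.
\item Every vertex $v$ of phase $\ell$ collects the weights of its out-neighbors, and adds independent copies of $\hat b_\ell$ until it has $K_\ell$ weights. Let $z(v)$ be their sum divided by $a_\ell\sqrt N$. Then $\sigma_v$ is a random sign with mean $F_\ell(x_\ell(v),z(v))$.
\item Every vertex $w$ of a later phase collects the signs of its in-neighbors of phase $\ell$, and adds independent signs of mean $\theta_\ell(b(w))$ until it has $D$ signs. Their sum, divided by $\sqrt N$, is added to its field.
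\end{enumerate}
Each vertex takes its randomness from its own \emph{seed}. The sign $\sigma_v$ depends only on the seeds within distance $2L$ of $v$, so the rule is also defined on infinite capped graphs.

\begin{lemma}
\label{lem:forest}
There is a symmetric array $(\gamma_{\ell\ell'})$ with the following property. On every capped forest, the padded rule gives $\E\sigma_v=0$ for all $v$, and $\E\sigma_v\sigma_w\ge\gamma_{\ell\ell'}$ for every edge between phases $\ell$ and $\ell'$. Moreover, as $\Delta\to\infty$,
\[
\delta^2\sum_{\ell,\ell'}\gamma_{\ell\ell'}\ge\frac{2}{\sqrt N}\big(S^*-\eps-\delta-o(1)\big).
\]
\end{lemma}

\begin{proof}
The \emph{history} of a vertex consists of the weights it has drawn and the signs it has collected. We claim that it has the law of the ideal process. After step 1 of phase $\ell$, the history of $w$ depends only on the seeds in its component of the subforest of edges that leave earlier phases. Distinct vertices that are connected by edges leaving phase $\ell$ lie in different components of this subforest, since there is no cycle. Their histories are therefore jointly independent.

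Apply this to a vertex $w$ of a later phase, its in-neighbors of phase $\ell$, and their other out-neighbors. By induction, given the history of $w$, the $D$ signs that it collects are independent with mean $\theta_\ell(b(w))$. This proves the claim. The same independence shows that $z(v)$ is independent of the history of $v$. It has the law of $\hat z_\ell=(a_\ell\sqrt N)^{-1}\sum_{j\le K_\ell}\hat b_\ell^{(j)}$.

By oddness the ideal process is symmetric, so $\E\sigma_v=0$ and $\theta_\ell(0)=0$. As $D\to\infty$, we show by induction that $\hat x_\ell$ converges in law to $X_\ell$, with bounded second moment. Given this for $\ell$, the central limit theorem gives $\hat z_\ell\to Z$ in law. By Taylor expansion and \eqref{eq:rule}, $\sqrt N\theta_\ell(y)\to y$ uniformly on bounded sets. So the next increment is conditionally asymptotically normal, with mean $\delta\hat b_\ell$ and variance $\delta$, as required.

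Consider an edge $v\to w$ with phases $\ell<\ell'$. The $D$ signs that $w$ collects in phase $\ell$ are exchangeable, and $\sigma_v$ is one of them. So $\E\sigma_v\sigma_w$ equals $\gamma_{\ell\ell'}:=\E[\tau_{\ell,1}F_{\ell'}(\hat x_{\ell'},\hat z_{\ell'})]$, and
\[
\frac D{\sqrt N}\sum_{\ell<\ell'}\gamma_{\ell\ell'}=\E[\hat x_{\ell'}F_{\ell'}(\hat x_{\ell'},\hat z_{\ell'})]=r_{\ell'}+o(1).
\]
If both ends have phase $\ell$, then $\E\sigma_v\sigma_w=\E[\theta_\ell(b(w))\sigma_w]\ge\gamma_{\ell\ell}:=-\E|\theta_\ell(\hat b_\ell)|$. Here $\sqrt N|\gamma_{\ell\ell}|\to\E|b_\ell|\le(1-t_\ell)^{-1/2}$, and these bounds sum to at most $2L$. Adding up and using \eqref{eq:rule} proves the lemma.
\end{proof}

The next lemma lists the properties of Steiner symmetrization that we need.

\begin{lemma}
\label{lem:steiner}
To each event $P$ in a product of probability spaces $\Omega_1\times\dots\times\Omega_n$ one can assign an event $P^*\subseteq(0,1)^n$, with the uniform measure, so that the following hold.
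\begin{enumerate}
\item[(i)] $\Prob{P^*}=\Prob{P}$, and $\Prob{P^*\triangle Q^*}\le\Prob{P\triangle Q}$ for events $P,Q$ in the same product.
\item[(ii)] If $P$ does not depend on coordinate $j$, neither does $P^*$.
\item[(iii)] If $Q$ is the preimage of $P$ under a product of measure-preserving maps $\Omega_j'\to\Omega_j$, then $Q^*=P^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=1,\dots,n$ in turn, replace $\Omega_j$ by $(0,1)$, and replace each section of the event in direction $j$ by $\{\xi\in(0,1):\xi\le y\}$, where $y$ is the probability of that section. By Fubini's theorem each step preserves measurability and probability. Two sections of probabilities $y$ and $y'$ differ on a set of probability at least $|y-y'|$, and the new sections differ on exactly that much. This gives (i). Each step depends only on the probabilities of the sections, and it maps empty and full sections to empty and full sections. This gives (ii) and (iii).
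\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
{\bf Upper bound.} Direct each edge away from the endpoint that arrives first. The partitioner builds a capped subgraph $G_0$ online. When $v$ arrives in phase $\ell$, it keeps the edge $v\to w$ if $v$ has at most $K_\ell$ out-neighbors in $G$, and fewer than $D$ kept edges have entered $w$ during this phase. An edge is certainly kept if both its ends have at most $D$ neighbors in every phase. By Hoeffding's bound, each edge is dropped with probability $e^{-\Omega(\Delta)}$.

Fix the order. Let $T_v$ be the tree of non-backtracking walks in $G_0$ that start at $v$, where walks may use edges in either direction. Each walk inherits the phase of its endpoint, and each edge of $T_v$ inherits its direction. Then $T_v$ is a capped tree. Run the padded rule on $T_v$ with independent seeds, and let $P_v$ be the event that the root gets the sign $+1$. Group the seeds by the endpoint of their walk, so that $P_v$ is an event in a product of $n$ spaces. The partitioner draws one uniform $\xi\in(0,1)^n$ at the start, and it proposes
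\[
\sigma_v=+1\quad\text{if and only if}\quad\xi\in P_v^* .
\]

This can be done when $v$ arrives. Indeed, the sign of the root uses only edges of $G_0$ that leave $v$ or leave earlier phases. It does not use the phases of vertices that have not arrived. Discarding the unused seeds is measure-preserving on each group, so by Lemma~\ref{lem:steiner}(iii) it does not change $P_v^*$.

Let $vw$ be an edge of $G_0$ between phases $\ell$ and $\ell'$. Moving the root of $T_v$ to the walk $(v,w)$ gives an isomorphism with $T_w$ that preserves endpoints. It only relabels seeds within groups. By Lemma~\ref{lem:steiner}(iii), we may therefore compute $P_v^*$ and $P_w^*$ from two adjacent vertices in a single run on $T_v$. Lemmas~\ref{lem:steiner}(i) and~\ref{lem:forest} give $\E\sigma_v=0$ and $\E\sigma_v\sigma_w\ge\gamma_{\ell\ell'}$.

Now average over the order. Two given vertices fall in any given ordered pair of phases with probability $\delta^2+O(1/n)$. Hence every edge of $G$ is cut by the proposed signs with probability at most
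\[
\frac12-\frac{S^*-\eps-\delta-o(1)}{\sqrt N}.
\]

It remains to enforce balance. Once a machine is full, send all remaining vertices to the other one. This overrides $\frac12|\sum_v\sigma_v|$ proposals. Given the order, Lemma~\ref{lem:steiner}(ii) shows that signs at distance more than $4L$ are independent. So $\E(\sum_v\sigma_v)^2\le n\Delta^{4L+1}$. As $m\ge n$, the overrides add at most $\Delta^{2L+2}/\sqrt n=o(\Delta^{-1/2})$ to $\E\lambda$. Finally $N=(1+\eps+o(1))\Delta$, and $\eps$ and $\delta$ can be made arbitrarily small.

{\bf Lower bound.} Suppose that, along a subsequence, a partitioner $\mathcal A$ guarantees $\E\lambda\le\frac12-S/\sqrt\Delta$ for a constant $S>0$. Then every graph of maximum degree at most $\Delta$ satisfies
\begin{equation}
\label{eq:guarantee}
\E\sum_{u<w}A_{uw}\sigma_u\sigma_w\ge\frac{2Sm}{\sqrt\Delta}-2n,
\end{equation}
where the last term covers the case $m<n$. We use $\mathcal A$ to partition $G\sim G(n,p)$ with $p=(1-\eps)\Delta/n$.

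Let $Q$ be the set of vertices of degree above $\Delta$ in such a graph. By the Chernoff bound, both the entropy $H(Q)$ and the expected number of edges meeting $Q$ are at most $ne^{-\Omega(\Delta)}$. We would like to delete these edges, but a streaming partitioner does not know $Q$. So it simulates a second graph $G'$ for which it does.

Call the edges from the $i$-th vertex to later vertices the $i$-th \emph{row}. The partitioner first samples $Q$ from its law, independently of $G$. When the $i$-th vertex arrives, the row of $G$ is fresh and has a product law $\mu_i$. Let $\nu_i$ be the law of this row in $G(n,p)$, conditioned on the earlier rows being those of $G'$ and on the high-degree set being $Q$. The partitioner draws the row of $G'$ from $\nu_i$, maximally coupled with the row of $G$. Then $G'$ has law $G(n,p)$, is independent of the order, and has high-degree set $Q$.

By the chain rule, $\sum_i\E\,\KL(\nu_i\|\mu_i)=H(Q)$. By Pinsker's inequality, the expected number of rows in which $G$ and $G'$ differ is at most $\sqrt{nH(Q)/2}\le ne^{-\Omega(\Delta)}$. The number of edges in a row has second moment $O(\Delta^2)$. By Cauchy--Schwarz, the two graphs differ in $o(n)$ edges in expectation.

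Feed $\mathcal A$ the graph $G'$ without the edges that meet $Q$, and copy its decisions. This is a streaming partitioner for $G$. By \eqref{eq:guarantee}, its output satisfies $\E\sum_{u<w}A_{uw}\sigma_u\sigma_w\ge((1-\eps)S-o(1))n\sqrt\Delta$ on $G$. On the other hand, Theorem~\ref{thm:random}(b) and the moment bound in Lemma~\ref{lem:uniform} give $\E\cH\le S^*+o(1)$. By \eqref{eq:cut} and $d\le\Delta$, we conclude that $(1-\eps)S\le S^*$. Now let $\eps\to0$.
\end{proof}

\section{Numerical Results}
\label{sec:numerical}

We have no closed form for $S^*$. The next lemma places it between two explicit integrals.

\begin{lemma}
Let $k(r)=2\sqrt{(1-r)/(1+r)}$. Then
\[
\int_0^1\sqrt{\tfrac2\pi(t+t^2)-t^2(1-t)}\;dt\ \le\ S^*\ \le\ \frac13+\int_0^1r^2\,\psi_{k(r)}(1)^2\,dr .
\]
\end{lemma}

\begin{proof}
For the lower bound take $b(t)=X(t)/(1+t)$. Then $X(t)$ is centered normal with variance $t+t^2$, and $a(t)^2=t(1-t)/(1+t)<c^2$. For centered normal $X$ with variance $y^2$,
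\[
R(X,a)=\inf_{s\ge0}\big\{c\sqrt{y^2+s^2}-sa\big\}=y\sqrt{c^2-a^2}.
\]
Substituting into \eqref{eq:S} gives the first integral.

For the upper bound take any control, and let $y(t)^2=\E X(t)^2$. By It\^o's formula and Cauchy--Schwarz, $(y^2)'\le1+2ya/\sqrt{1-t}$. The function $\psi_s(x)$ is concave in $x^2$, because $\psi_s'(x)/x$ decreases for $x>0$. Choosing $s=ky$ and applying Jensen's inequality gives $R(X,a)\le y\psi_k(1)-kya$ for every $k\ge0$.

Take $k=k(\sqrt t)=2(1-\sqrt t)/\sqrt{1-t}$. Then $kya\ge(1-\sqrt t)((y^2)'-1)$. Integration by parts has no boundary terms, and it gives
\[
\int_0^1R\,dt\le\int_0^1\Big(y\psi_k(1)-\frac{y^2}{2\sqrt t}+1-\sqrt t\Big)dt\le\frac13+\int_0^1\frac{\sqrt t}2\,\psi_k(1)^2\,dt .
\]
Substitute $t=r^2$.
\end{proof}

Here $\psi_k(1)=2k\varphi(1/k)+2\Phi(1/k)-1$, where $\varphi$ and $\Phi$ are the normal density and distribution function. Simpson's rule gives approximately $0.609$ and $0.738$ for the two bounds, so $0.60<S^*<0.74$. On sparse random graphs of large degree the comparison is as follows.

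\begin{center}
\begin{tabular}{ll}
\hline
Class of partitioners & Gain\\
\hline
Backward-looking, buffer $o(n)$ & at most $\frac23\sqrt{2/\pi}\approx0.532$\\
Walks of length two, linear time, no buffer & arbitrarily close to $S^*\in(0.60,0.74)$\\
All streaming partitioners, buffer $o(n)$ & at most $S^*$\\
Offline \cite{DMS} & $P_*\approx0.763$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}
\label{sec:concl}

For bisections in random order and at large degree, one constant $S^*$ describes the best streaming cut, both on random graphs without detectable clusters and in the worst case of Theorem~\ref{thm:worst}. On these random graphs, walks of length two come arbitrarily close to it, degrees do not, and longer walks add nothing to the gain.

Several questions remain open. We have not treated more than two machines, adversarial order, or buffers of linear size. Above the detectability threshold a partitioner can learn the clusters while it steers the fields, and we do not know the optimal cut there. It would also be useful to compute $S^*$ accurately, and to find an efficient partitioner with the guarantee of Theorem~\ref{thm:worst}.

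\end{document}
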